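# When Do Bayesian Heuristics Settle? A Dichotomy for Group Decisions among Finitely Many Alternatives

Claude

*Autonomous unpublished manuscript*

A Bayesian heuristic, in the sense of Rahimian and Jadbabaie, repeats an agent's time-one Bayesian update at every later step. We study it for a group whose members observe each other's guesses about a state with finitely many values. With two states it is a weighted majority rule, and on every undirected network the guesses end in a fixed point or a cycle of length two. We ask which signal structures retain this property when there are more states.

The answer is a finite list of conditions on log odds ratios, which we call *reciprocity*. If it holds, every undirected network reaches period at most two in polynomially many steps. If it fails, by however little, then regular undirected networks of bounded degree have exponentially long cycles, and deciding whether the guesses converge is PSPACE-complete. Very long cycles also occur with high probability when the signals are drawn from the model. There is no intermediate behavior.

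For identical agents whose signals can support any ranking of the states, reciprocity says that the confusion matrix is a reversible Markov chain. Almost every small perturbation of the signals behind plurality voting therefore falls on the complex side. For Gaussian measurements rounded to a scale of $m$ equally spaced points, reciprocity holds exactly when $m\le 4$, whatever the noise level.

*Key words*: social learning; Bayesian heuristics; period-two property; detailed balance; best-response dynamics; PSPACE-completeness

**1. Introduction.** Amos Tversky observed that similarity is not symmetric: people find North Korea more like China than China like North Korea. Related asymmetries appear in how often one stimulus is mistaken for another [22]. The classical identification model of Shepard and Luce allows only a restricted kind of asymmetry, in which a symmetric similarity is multiplied by a response bias [11, 21]. Whether confusions have this form seems to be a question about individual perception. We show that it can also decide whether a group of naive decision makers is guaranteed to settle down.

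**1.1. Rational and heuristic updating.** Rational agents who watch each other accumulate information, so their beliefs converge [5], although computing those beliefs is PSPACE-hard [9]. Rahimian and Jadbabaie [18] remove this burden by letting each agent reason once and reuse the resulting rule. They obtain linear action updates for exponential families and log-linear belief updates for finite state spaces, and they single out regular networks as efficient. For agents who guess a binary state, they derive weighted majority rules in [19]. Mueller-Frank and Neri [13] study consensus and information aggregation under the closely related quasi-Bayesian updating.

A heuristic agent accumulates no information, so the rational argument for convergence is lost. If the group settles, the reason must lie in the structure of the interaction.

**1.2. Period-two theorems.** Symmetry of the network is the classical reason. Goles and Olivos [8] proved that threshold networks with symmetric weights have period at most two. Poljak and Sůra [15] extended this to plurality among several opinions, and Poljak and Turzík [16] to cyclically monotone rules. The energy method of [6] bounds the transients. All of these results give sufficient conditions.

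Complex behavior is known when the network or the timing is made asymmetric. Convergence of majority dynamics is PSPACE-complete on directed networks [3]. Prediction is PSPACE-complete on undirected networks if the agents update in prescribed blocks [7]. Ríos-Wilson and Theyssier [20] determine which update schedules make several families of symmetric networks universal. Particular rules, such as the Game of Life, are universal without either asymmetry. We know of no earlier necessary and sufficient condition for the period-two property, either for maximum likelihood rules or for best responses in coordination games.

**1.3. Our contribution.** We give such a condition, for any number of states and any finite collection of signal structures. The network is undirected and unweighted, and all agents update together. Section 2 sets up the model. Section 3 defines reciprocity and states the two sides of the dichotomy. Section 4 evaluates the condition for unordered alternatives and for rating scales. The proofs are in the appendices.

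The proof that reciprocal groups settle builds on the convexity argument of [16]. That argument needs a potential, which we have to construct, in general in several successive layers. The converse is the main new step. Every violation of reciprocity lets an undirected network carry information in one direction only. After that, we can embed computations in monotone circuits in the standard way, as in [3, 7, 20].

**2. The model.** There are $n$ agents on a simple undirected graph. The neighborhood $\mathcal N_i$ consists of agent $i$ and those joined to her. Her degree is $|\mathcal N_i|-1$. Each agent has a type $\tau_i$ from a finite set $\mathcal T$, and a *network* is a graph together with these types.

**2.1. Signals, actions and rewards.** The state $\theta$ lies in $\Theta=\{1,\dots,m\}$, where $m\ge2$, and the prior is uniform. An action is an element of $\Theta$. It earns one if it equals $\theta$ and zero otherwise. Given $\theta$, the agents receive independent signals in $\Theta$, and an agent of type $\tau$ receives $a$ with probability $\ell_\tau(a\mid\theta)$.

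ASSUMPTION 1 (**Signals name the state they favor**). *For every type $\tau$ and all $\theta\ne a$, we have $\ell_\tau(a\mid a)>\ell_\tau(a\mid\theta)>0$.*

This assumption is in force throughout. It makes the time-zero action $a_{i,0}$ equal to the signal of agent $i$, so $\ell_\tau$ is a confusion matrix. It also makes the time-one action a function of the time-zero actions alone, as the definition in [18] requires. The family $(\ell_\tau)$ is fixed, and all constants may depend on it.

**2.2. The heuristic.** At time one, each agent picks the most likely state given the signals in her neighborhood. Repeating this rule gives

$$a_{i,t+1}\in\arg\max_{\theta\in\Theta}\prod_{j\in\mathcal N_i}\ell_{\tau_j}(a_{j,t}\mid\theta).\tag{1}$$

Let $e_{\tau a}$ be the standard basis vectors of $\mathbb R^{\mathcal T\times\Theta}$, and let $L_\theta$ be the vector with entries $\log\ell_\tau(a\mid\theta)$. Write $\mathcal M(x)=\arg\max_\theta L_\theta\cdot x$. Fix an order of the coordinates, and let $f(x)$ be the state in $\mathcal M(x)$ whose vector $L_\theta$ is lexicographically largest. This breaks ties by a fixed priority order. The heuristic is then

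$$a_{i,t+1}=f(c_{i,t}),\qquad c_{i,t}=\sum_{j\in\mathcal N_i}e_{\tau_j a_{j,t}}.$$

The profile $\bar a_t=(a_{1,t},\dots,a_{n,t})$ is eventually periodic. By its *period* we mean its least eventual period, and it *converges* if the period is one. Period two cannot be excluded: the two sides of a large complete bipartite graph can exchange opinions forever. We say that the group *settles* if the period is at most two.

**3. Reciprocity and the dichotomy.** Call two states $a,b$ *adjacent* if $\mathcal M(p)=\{a,b\}$ for some vector $p$ with positive entries. That is, some mixture of reports leaves an agent undecided between exactly these two states. A *switch* is a triple $w=(\tau,a,b)$ with $a<b$ adjacent. We associate with it

$$d_w=e_{\tau a}-e_{\tau b},\qquad g_w=L_a-L_b.$$

For switches $w=(\tau,a,b)$ and $w'=(\tau',a',b')$, put

$$J_{ww'}=g_w\cdot d_{w'}=\log\frac{\ell_{\tau'}(a'\mid a)\,\ell_{\tau'}(b'\mid b)}{\ell_{\tau'}(a'\mid b)\,\ell_{\tau'}(b'\mid a)}.\tag{2}$$

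This measures how far an agent is moved from $b$ toward $a$ when a neighbor of type $\tau'$ changes her report from $b'$ to $a'$. By Assumption 1, $J_{ww'}>0$ whenever $(a,b)=(a',b')$.

DEFINITION 1 (**Reciprocity**). *The family $(\ell_\tau)$ is reciprocal if both of the following hold.*

*(R1) $J_{ww'}J_{w'w}\ge0$ for all switches $w,w'$.*

*(R2) For all distinct switches $w_1,\dots,w_r$ with $r\ge3$,*

$$J_{w_1w_2}J_{w_2w_3}\cdots J_{w_rw_1}=J_{w_2w_1}J_{w_3w_2}\cdots J_{w_1w_r}.$$

Condition (R2) has the form of Kolmogorov's criterion for reversibility [10]. The restriction to adjacent pairs has a precedent in the work of Morris and Ui on best-response equivalence [12]. With two states, $J_{ww'}$ is positive and depends only on $w'$, so every family is reciprocal.

**3.1. Reciprocal groups.** Our first result says that reciprocity guarantees settling, and bounds the time this takes.

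THEOREM 1 (**Settling**). *Suppose that the family is reciprocal. There is a constant $C$ such that, on every network with $n\ge2$ agents and for all signals, $\bar a_{t+2}=\bar a_t$ for all $t\ge n^C$. If the degrees are at most $D$, the same holds for all $t\ge C_Dn$, for a constant $C_D$.*

In particular, on networks of bounded degree one can decide convergence in polynomial time by running the heuristic.

**3.2. Non-reciprocal groups.** Without reciprocity, the guarantee fails even on the regular networks that are efficient in [18].

THEOREM 2 (**Long cycles and hardness**). *Suppose that the family is not reciprocal. For every sufficiently large $D$ there is $c>0$ such that the following hold within the class of connected $D$-regular networks.*

*(i) For infinitely many $n$, some network with $n$ agents and some signals give period at least $2^{cn}$.*

*(ii) Given a network and the signals, deciding whether the actions converge is PSPACE-complete.*

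*(iii) There are networks with $n\to\infty$ on which, under every true state, the period is at least $\exp(n^c)$ with probability tending to one.*

There are only $m^n$ profiles, so (i) is optimal up to the value of $c$.

COROLLARY 1 (**Dichotomy**). *The following are equivalent: the family is reciprocal; every network settles from all signals; the largest period on networks with $n$ agents is $2^{o(n)}$.*

REMARK 1 (**Ties, priors and utilities**). In the trajectories constructed for Theorem 2, the likelihood of each agent's leading state exceeds that of every other state by a factor $e^{\Omega(D)}$. The theorem therefore holds under any deterministic tie-breaking rule. It also holds for any prior of full support and any utility with $u(\theta,\theta)>u(a,\theta)$ for $a\neq\theta$, provided that the time-zero action is still the signal.

REMARK 2 (**Coordination games**). Apart from Theorem 2(iii), the proofs do not use that likelihoods sum to one or that agents count themselves as neighbors. They therefore also classify synchronous best-response dynamics on undirected graphs for every symmetric two-player game in which each diagonal outcome is a strict equilibrium.

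**4. Which signal structures are reciprocal?** We evaluate Definition 1 in two settings. In the first, any two states can be the leading candidates. In the second, only consecutive states can.

**4.1. Unordered alternatives.** Consider the vectors $p\in\mathbb R^\Theta$ for which $\sum_a p_a\log\ell_\tau(a\mid\theta)$ does not depend on $\theta$. Call type $\tau$ *rich* if they form a line spanned by a positive vector. Positive combinations of the reports of a rich type can produce any vector of log-likelihood ratios. Richness is an open condition. It holds when the signal is correct with a fixed probability and all errors are equally likely, in which case (1) is the plurality rule.

THEOREM 3 (**Detailed balance**). *Suppose that all types are rich. The family is reciprocal if, and only if,*

$$\log\ell_\tau(a\mid\theta)=\lambda_\tau K(\theta,a)+\phi_\tau(\theta)+\psi_\tau(a)\tag{3}$$

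*for one symmetric matrix $K$, numbers $\lambda_\tau>0$, and functions $\phi_\tau,\psi_\tau$. For a single type, this holds if, and only if, the Markov chain with transition probabilities $\ell(a\mid\theta)$ is reversible.*

For one type, (3) is the quasi-symmetry of Caussinus [2], which is the form of the Shepard–Luce model. For several types it also requires everyone to share the same similarity matrix, up to a scalar measure of expertise.

EXAMPLE 1 (**Plurality is fragile**). Let $m=3$. Suppose the signal equals $\theta$, $\theta+1$, $\theta-1$ modulo $3$ with probabilities $\frac12$, $\frac14+\varepsilon$, $\frac14-\varepsilon$. For $\varepsilon=0$ every network settles. For small $\varepsilon\ne0$ the chain is not reversible, and Theorem 2 applies. More generally, for $m\ge3$ reversibility imposes a nontrivial polynomial equation, so Theorem 2 applies to almost every rich confusion matrix.

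EXAMPLE 2 (**Mixing two types that each settle**). Take as one type the case $\varepsilon=0$ of Example 1. For small $\varepsilon>0$, let a second type have the confusion matrix

$$\begin{pmatrix}\frac12-\varepsilon&\frac14+\varepsilon&\frac14\\[2pt] \frac14+\varepsilon&\frac12-\varepsilon&\frac14\\[2pt] \frac14&\frac14&\frac12\end{pmatrix}.$$

Both matrices are symmetric and rich, so a group of either type alone always settles. Under (3), the three numbers $J_{ww}$ of one type would be proportional to those of the other. They are equal for the first type and unequal for the second. Hence Theorem 2 applies to mixed groups.

**4.2. Rating scales.** Suppose that every agent measures $\theta+\sigma Z$, where $Z$ is standard normal, and records only the nearest point of $\{1,\dots,m\}$. This defines a single type satisfying Assumption 1.

THEOREM 4 (**Four points and five points**). *For every $\sigma>0$, the rounded Gaussian signal structure is reciprocal if, and only if, $m\le4$.*

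The proof also shows that the confusion matrix for $m=4$ is not reversible. Reciprocity is therefore strictly weaker than detailed balance, and richness cannot be dropped from Theorem 3.

**5. Conclusions.** For a group that guesses a finite state, mutual observation guarantees settling exactly when the signals are reciprocal. The condition is automatic for two alternatives and exceptional for three or more unordered ones. When it fails, each agent's calculation remains elementary, but predicting the group is PSPACE-complete.

Our networks are built for the purpose, and their degree depends on the signal structure. We do not know whether long cycles occur on natural random graphs. We also leave open the exact boundary for general utilities, where Remark 1 gives only one direction.

## Appendix A: Proof of Theorem 1.

**A.1. Removing ties.** This step does not use reciprocity. Let $D$ bound the degrees; one may always take $D=n-1$. Let $\mathcal C$ be the finite set of nonnegative integer vectors in $\mathbb R^{\mathcal T\times\Theta}$ with sum at most $D+1$. We choose a positive vector $\xi$ with two properties.

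(G1) For each $c\in\mathcal C$, the numbers $L_\theta\cdot(c+\xi)$ are distinct, and the largest belongs to $f(c)$.

(G2) The set $\{x:|\mathcal M(x)|\ge3\}$ misses every segment with endpoints in $\mathcal C+\xi$, and meets every triangle with vertices in $\mathcal C+\xi$ in finitely many points.

By the tie-breaking rule, (G1) holds on a neighborhood of $(\varepsilon,\varepsilon^2,\dots)$ for small $\varepsilon>0$. For (G2), note that each $L_a$ is the unique maximizer of some coordinate among the vectors $L_\theta$. No three of these vectors are therefore collinear, and triple ties lie in finitely many subspaces of codimension two. Almost every translate of a given line misses such a subspace, and almost every translate of a given plane meets it in at most one point. So $\xi$ exists.

Along the segment from $c+\xi$ to $c'+\xi$, the maximizer runs through states

$$f(c)=b_0,\ b_1,\ \dots,\ b_r=f(c').\tag{4}$$

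These are distinct because the region where a state is maximal is convex. At each change exactly two states tie, at a positive point, so consecutive states in (4) are adjacent. Taking $c=e_{\tau a}$ and $c'=e_{\tau b}$ shows that the adjacency graph on $\Theta$ is connected.

**A.2. Layers.** Draw an arc $w\to w'$ when $J_{ww'}\neq0$. Number the strongly connected components $\mathcal W_1,\dots,\mathcal W_q$ so that

$$J_{ww'}=0\quad\text{for }w\in\mathcal W_k,\ w'\in\mathcal W_l,\ k<l.\tag{5}$$

An arc within a component lies on a directed cycle, so by (R2) its reverse is also an arc. By (R1), the two entries have the same sign. We can thus choose $\alpha_w>0$ with $\alpha_wJ_{ww'}=\alpha_{w'}J_{w'w}$ along a spanning tree of each component. Condition (R2) extends this identity to all pairs in the component.

Write $\mathcal W_{\ge k}=\mathcal W_k\cup\dots\cup\mathcal W_q$ and $V_k=\operatorname{span}\{d_w:w\in\mathcal W_{\ge k}\}$, with $V_{q+1}=\{0\}$. Since the adjacency graph is connected, $V_1$ contains every $e_{\tau a}-e_{\tau b}$.

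Fix $k\le q$. Put $\beta_w=\alpha_w$ on $\mathcal W_k$ and $\beta_w=0$ on later components. By (5), the matrix $(\beta_wJ_{ww'})$ is symmetric on $\mathcal W_{\ge k}$. For $y=\sum s_wd_w$ and $y'=\sum s'_wd_w$ in $V_k$, set

$$S(y,y')=\sum_{w,w'}s_w\beta_wJ_{ww'}s'_{w'}.$$

By (2), this depends on $s'$ only through $y'$. By symmetry, it depends on $s$ only through $y$. So $S$ is a symmetric bilinear form on $V_k$, and

$$S(d_w,y)=\beta_w\,g_w\cdot y\qquad(w\in\mathcal W_{\ge k},\ y\in V_k).\tag{6}$$

We shall use the following observation twice.

(O) *If $c\in\mathcal C$, if $x\in c+\xi+V_k$ is positive, and if $\mathcal M(x)=\{a,b\}$, then every switch $w$ between $a$ and $b$ lies in $\mathcal W_{\ge k}$.*

Indeed, $g_w\cdot x=0$, whereas $g_w\cdot(c+\xi)\ne0$ by (G1). So $g_w$ is not orthogonal to $V_k$, and (5) excludes the earlier components.

**A.3. A divergence.** Fix a type $\tau$ and write $F(c)=e_{\tau f(c)}$. For $c,c'\in\mathcal C$ with $c'-c\in V_k$, let $w_s$ be the switch of type $\tau$ between $b_{s-1}$ and $b_s$ in (4). By (O), it lies in $\mathcal W_{\ge k}$. Define

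$$\Gamma_\tau(c,c')=\sum_{s=1}^r\beta_{w_s}\,(L_{b_s}-L_{b_{s-1}})\cdot(c'+\xi).\tag{7}$$

LEMMA 1. *Let $c^0,c,c'\in\mathcal C$ be congruent modulo $V_k$.*

*(a) $F(c')-F(c)\in V_k$.*

*(b) $\Gamma_\tau(c,c')\ge0$, and equality implies $F(c')-F(c)\in V_{k+1}$.*

*(c) $\Gamma_\tau(c,c')=\Gamma_\tau(c^0,c')-\Gamma_\tau(c^0,c)-S\big(F(c)-F(c^0),\,c'-c\big)$.*

*Proof.* We have $F(c')-F(c)=\sum_s\pm d_{w_s}$, which gives (a). The function $(L_{b_s}-L_{b_{s-1}})\cdot x$ increases along the segment and vanishes at the $s$-th change, so it is positive at $c'+\xi$. Hence (7) is nonnegative, and it vanishes only if no $w_s$ lies in $\mathcal W_k$. This gives (b).

For (c), consider the triangle with vertices $c^0+\xi$, $c+\xi$, $c'+\xi$. At a point of the triangle with unique maximizer $b$, define the linear form

$$\omega=S\big(e_{\tau b}-F(c^0),\,\cdot\,\big)\quad\text{on }V_k.$$

We claim that $\omega$ is well defined and that its integral around the triangle vanishes. For a degenerate triangle, (O) along the segments shows that $e_{\tau b}-F(c^0)\in V_k$, and the integrals cancel because the path retraces itself.

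A nondegenerate triangle is divided into convex polygons according to the maximizer. Suppose that the polygons of $a$ and $b$ share a side. By (G2), exactly these two states are maximal at all but finitely many points of that side. By (O), their switch $w$ of type $\tau$ lies in $\mathcal W_{\ge k}$. The polygons are connected through shared sides, so $e_{\tau b}-F(c^0)\in V_k$ on each of them, and $\omega$ is well defined.

The form $\omega$ is constant on each polygon, so its integral around that polygon is zero. By (6), the forms on the two sides of a shared side differ by $\pm\beta_wg_w$, which vanishes in the direction of that side. When we sum over the polygons, the interior sides cancel. This proves the claim.

Now integrate $\omega$ from $c+\xi$ to $c'+\xi$. Its initial value contributes $S(F(c)-F(c^0),c'-c)$. Its jump at the $s$-th change point $x_s$ contributes

$$\beta_{w_s}(L_{b_s}-L_{b_{s-1}})\cdot(c'+\xi-x_s).$$

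This is the $s$-th term of (7), because the two states tie at $x_s$. In the same way, the integrals from $c^0+\xi$ to the other two vertices are $\Gamma_\tau(c^0,c)$ and $\Gamma_\tau(c^0,c')$. The claim now gives (c). $\square$

**A.4. The energy.** Put $x_{i,t}=e_{\tau_ia_{i,t}}$. Say that time $t$ has *level $k$* if $x_{i,t+2}-x_{i,t}\in V_k$ for all $i$. Every time has level $1$, and level $q+1$ means $\bar a_{t+2}=\bar a_t$. If $t$ has level $k$, then $c_{i,t+2}-c_{i,t}\in V_k$, so $t+1$ has level $k$ by Lemma 1(a). It suffices to bound the time needed to pass from level $k$ to level $k+1$.

Shift time so that $0$ has level $k$. Let $\hat t\in\{0,1\}$ be the parity of $t$, and set

$$y_{i,t}=x_{i,t}-x_{i,\hat t}\in V_k,\qquad z_{i,t}=c_{i,t}-c_{i,\hat t}=\sum_{j\in\mathcal N_i}y_{j,t}.$$

Define

$$\Psi_t=\sum_i\Big[\Gamma_{\tau_i}(c_{i,\hat t},c_{i,t})+S(y_{i,\hat t+1},z_{i,t})\Big],\qquad H_t=\sum_iS(y_{i,t+1},z_{i,t}).$$

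Since the graph is undirected and $S$ is symmetric, we also have $H_t=\sum_iS(y_{i,t},z_{i,t+1})$.

Apply Lemma 1(c) to $(c^0,c,c')=(c_{i,\hat t},c_{i,t},c_{i,t+2})$. Here $F(c)-F(c^0)=y_{i,t+1}-y_{i,\hat t+1}$ and $c'-c=z_{i,t+2}-z_{i,t}$. Summing over $i$ gives

$$\sum_i\Gamma_{\tau_i}(c_{i,t},c_{i,t+2})=\Psi_{t+2}-\Psi_t-H_{t+1}+H_t=E_{t+1}-E_t,$$

where $E_t=\Psi_t+\Psi_{t+1}-H_t$. By Lemma 1(b), $E_t$ is nondecreasing, and $E_{t+1}=E_t$ implies that $t+1$ has level $k+1$.

It remains to count the strict increases. Each $E_t$ is an integer combination, with coefficients $O(n^2)$, of the following numbers:

- the entries of the vectors $\beta_wg_w$;
- the numbers $\beta_wg_w\cdot\xi$;
- the values of $S$ on pairs of vectors of the form $e_{\tau a}-e_{\tau b}$ that lie in $V_k$.

The length of this list is bounded independently of $n$. Hence $E_t$ takes only $n^{O(1)}$ values, which gives the polynomial bound.

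For fixed $D$, the set $\mathcal C$ and the vector $\xi$ do not depend on $n$. Then $|E_t|=O(n)$, and every strict increase is at least the smallest positive value of the functions $\Gamma_\tau$. This gives the linear bound. $\square$

## Appendix B: Proof of Theorem 2.

We pass from Turing machines to Boolean networks, from these to weighted circuits of switches, and from these to networks of agents. We describe the steps in reverse order.

**B.1. From circuits to agents.** A *circuit* is a connected simple undirected graph with edge weights $\kappa_{uv}>0$, in which each node $u$ carries a switch $w(u)$ and a bias $h_u$. Its states $x_u\in\{\pm1\}$ evolve by

$$x_u(t+1)=\operatorname{sign}\Big(h_u+\sum_{v\sim u}\kappa_{uv}J_{w(u)w(v)}x_v(t)\Big).\tag{8}$$

The circuit is *$\Lambda$-bounded* if its degrees and the numbers $|h_u|$, $\kappa_{uv}$ and $1/\kappa_{uv}$ are at most $\Lambda$. A trajectory is *$\Lambda$-robust* if every argument of the sign in (8) has absolute value at least $1/\Lambda$.

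LEMMA 2. *Fix $\Lambda$ and let $D$ be sufficiently large. Every $\Lambda$-bounded circuit has an associated connected $D$-regular network, with at most $D^2+D$ agents per node, that reproduces each of its $\Lambda$-robust trajectories from suitable signals. A node $u$ with $w(u)=(\tau,a,b)$ is represented by $D$ agents, who play $a$ when $x_u(t)=1$ and $b$ when $x_u(t)=-1$. The remaining agents never change their actions.*

*Proof.* For each switch $w=(\tau,a,b)$, choose a positive vector $p_w$ with sum one and $\mathcal M(p_w)=\{a,b\}$. Put $\mu_w=\frac12(e_{\tau a}+e_{\tau b})$. For $\eta>0$ small in terms of $\Lambda$, all the vectors

$$r_u=p_{w(u)}+\frac{\eta h_u}{J_{w(u)w(u)}}\,d_{w(u)}-2\eta\sum_{v\sim u}\kappa_{uv}\mu_{w(v)}$$

are positive. The entries of $r_u$ sum to $1-2\eta\sum_v\kappa_{uv}$.

Replace $u$ by a class of $D$ mutually unconnected agents of the type in $w(u)$. For each edge $uv$, join the two classes by a regular bipartite graph of degree $k_{uv}=\lfloor2\eta D\kappa_{uv}\rfloor$. For large $D$ we have $1\le k_{uv}\le D$. Round $Dr_u$ to a nonnegative integer vector $R_u=Dr_u+O(1)$ with sum $D-\sum_vk_{uv}$.

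For each $(\tau,a)$, attach to the class of $u$ exactly $R_u(\tau,a)$ new cliques. Each consists of $D$ agents of type $\tau$ with signal $a$, and is joined to the class by a perfect matching. We call their members *anchors*. The network is connected and $D$-regular, and has the stated size.

While an anchor's clique plays $a$, her count vector is $De_{\tau a}+O(1)$. By Assumption 1 she plays $a$ again, for large $D$. So the anchors never change.

Give the classes the signals that represent $x(0)$. If the classes represent $x(t)$, then an agent in the class of $v$ contributes $\mu_{w(v)}+\frac12x_v(t)d_{w(v)}$ to her neighbors' counts. An agent in the class of $u$, with $w=w(u)$, therefore has count vector

$$c=Dp_w+\eta D\Big(\frac{h_u}{J_{ww}}d_w+\sum_{v\sim u}\kappa_{uv}x_v(t)d_{w(v)}\Big)+O(1).$$

For small $\eta$ and large $D$, the two states of $w$ lead all others by $\Omega(D)$ in log-likelihood. The difference between these two is

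$$g_w\cdot c=\eta D\Big(h_u+\sum_{v\sim u}\kappa_{uv}J_{ww(v)}x_v(t)\Big)+O(1).$$

By robustness, this has sign $x_u(t+1)$ and size $\Omega(D)$. Induction on $t$ completes the proof. $\square$

**B.2. One-way transmission.** A *Boolean network* here is a weakly connected digraph with no loops or two-cycles, in which every node has at least one input and computes the AND or the OR of its inputs. With truth values $\pm1$,

$$X_v(s+1)=\operatorname{sign}\Big(\gamma_v+\sum_{u\to v}X_u(s)\Big).\tag{9}$$

For a node with $j$ inputs, $\gamma_v=1-j$ for AND and $\gamma_v=j-1$ for OR. The argument of the sign is an odd integer.

LEMMA 3. *Suppose that reciprocity fails, and fix $\Delta$. There are $\Lambda$ and $R$ with the following property. Every Boolean network with in- and out-degrees at most $\Delta$ has an associated $\Lambda$-bounded circuit, of proportional size, that contains its nodes. For each trajectory $X$, the circuit has a $\Lambda$-robust trajectory with $x_v(t)=X_v(\lfloor t/R\rfloor)$ on these nodes. This trajectory converges if, and only if, $X$ does.*

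*Proof. Case 1: (R1) fails.* Let $J_{ww'}J_{w'w}<0$ and put $\rho=J_{w'w}/|J_{ww'}|$. Give each node $v$ the switch $w$ and the bias $\gamma_v$. Add a companion $v'$ with switch $w'$ and bias $\rho\gamma_v$. For each arc $u\to v$, include the edge $uv$ with weight $1/J_{ww}$ and the edge $uv'$ with weight $1/|J_{ww'}|$.

Start with $x_v=X_v(0)$ and $x_{v'}=\operatorname{sign}(\rho)x_v$. While the latter relation holds, the arc $u\to v$ contributes

$$x_v+\operatorname{sign}(J_{ww'})x_{v'}=0$$

to the argument at $u$. So the argument of (8) at each $v$ is that of (9), and the argument at $v'$ is $\rho$ times it. The relation therefore persists, and the lemma holds with $R=1$.

*Case 2: (R1) holds and (R2) fails.* By (R1), the two products in (R2) cannot have opposite signs, so they differ in absolute value. Extend the offending cycle to an $r$-periodic sequence $(w_k)$, and put $A_k=J_{w_kw_{k-1}}$ and $A'_k=J_{w_{k-1}w_k}$. After reversing the cycle if necessary, there is $\delta>0$ with

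$$\prod_{k=1}^r(|A'_k|+\delta)<\prod_{k=1}^r|A_k|.$$

In particular, all $A_k$ are nonzero. Choose a multiple $R$ of $2r$ so large that

$$\prod_{k=1}^R\frac{|A'_k|+\delta}{|A_k|}\le\frac1{2\Delta}.\tag{10}$$

Give each original node $v$ the switch $w_0$ and the bias $\gamma_v$. Replace each arc $u\to v$ by a path $u=u_0,u_1,\dots,u_R=v$, whose interior node $u_k$ has switch $w_k$ and zero bias. Give the edge $u_{k-1}u_k$ the weight $\kappa_k$, where

$$\kappa_R|A_R|=1,\qquad\kappa_k|A_k|=\kappa_{k+1}(|A'_{k+1}|+\delta)\quad(1\le k<R).$$

The argument at an interior node is $\kappa_kA_kx_{u_{k-1}}+\kappa_{k+1}A'_{k+1}x_{u_{k+1}}$. Its first term exceeds the second in absolute value by $\delta\kappa_{k+1}$. Hence

$$x_{u_k}(t+1)=\operatorname{sign}(A_k)\,x_{u_{k-1}}(t).$$

Put $\epsilon_k=\operatorname{sign}(A_1\cdots A_k)$, with $\epsilon_0=1$. Then $\epsilon_R=1$, since the cycle is traversed an even number of times. The values $\epsilon_kx_{u_k}$ move forward along the path by one position per step. The path contributes $\epsilon_{R-1}x_{u_{R-1}}$ to the argument at $v$. By (10), its contribution at $u$ has absolute value $\kappa_1|A'_1|\le1/(2\Delta)$. The outgoing paths of a node thus alter an odd integer by at most $1/2$, and do not affect its sign.

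Start with $x_v=X_v(0)$, and with $\epsilon_kx_{u_k}=X_v(0)$ at the interior nodes of every path into $v$. The AND or OR of equal values is that value, so $x_v(t)=X_v(0)$ for $0\le t<R$. Afterwards, $x_v(t+R)$ is the gate of $v$ applied to its inputs at time $t$. This gives $x_v(t)=X_v(\lfloor t/R\rfloor)$. The interior nodes eventually carry delayed copies of these values, so the statement on convergence follows.

In both cases the weights, biases and nonzero arguments belong to a finite set that depends only on $\Delta$ and the family. This provides $\Lambda$. $\square$

**B.3. Machines.** Consider a fixed Turing machine confined to $k\ge3$ cells, two of which are end markers. Record its control state in the cell under the head. Its configurations then evolve by a local rule on a fixed alphabet,

$$z_j(s+1)=\Phi\big(z_{j-1}(s),z_j(s),z_{j+1}(s)\big),\qquad j\in\mathbb Z_k.$$

Triples with two heads never occur, and we define $\Phi$ on them so that it is onto.

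Build a Boolean network with three layers:

- for each cell $j$ and triple $(z,z',z'')$, a node $Q_{j,z,z',z''}$ computes the AND of $P_{j-1,z}$, $P_{j,z'}$ and $P_{j+1,z''}$;
- for each $j$ and $z$, a node $O_{j,z}$ computes the OR of the $Q$-nodes of cell $j$ whose triples are mapped to $z$;
- the node $P_{j,z}$ copies $O_{j,z}$.

This network has bounded degrees and $O(k)$ nodes. Initially, let the true $P$- and $O$-nodes indicate the symbols of $z(0)$, and let the true $Q$-nodes indicate its triples. By induction, the $P$-layer at time $s$ indicates $z(\lfloor(s+1)/3\rfloor)$.

Lemmas 3 and 2 now give a connected $D$-regular network $G_k$ with $\Theta(k)$ agents. The network does not depend on $z(0)$, which is encoded in the signals. The profile $\bar a_{3Rs}$ determines $z(s)$, so the period of the machine divides the period of the group. The group converges exactly when the configuration is eventually constant.

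*Part (ii).* Take a polynomial-space machine for a PSPACE-complete language. Let it freeze on acceptance and alternate forever between two control states on rejection. The construction uses finitely many local pieces, so the network and signals can be produced in polynomial time. This proves hardness. For membership, $f$ is a finite table at fixed $D$, and one can simulate $m^n$ steps and test for a fixed point in polynomial space.

*Part (i).* Take a machine with two tracks. The first stores $N-1$ in binary, where $1\le N\le2^{k-2}$, and the second stores a counter. In each round the machine increments the counter modulo $N$, using a fixed number of complete sweeps. It enters a distinguished control state only at the start of a round. All rounds have the same length, so its period is a multiple of $N$. Choosing $N=2^{k-2}$ proves (i).

*Part (iii).* Let $G_k$ be the network of this counter, let $n_0=\Theta(k)$ be its size, and let $\ell_{\min}$ be the smallest signal probability. Take $M=\lceil k\,\ell_{\min}^{-n_0}\rceil$ copies of $G_k$. In copy $j$, delete one edge $u_jv_j$ of an anchor clique. Then add the edges $v_ju_{j+1}$, with indices modulo $M$. The result is connected and $D$-regular, and has $n=Mn_0=e^{O(k)}$ agents.

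An anchor now has at most two neighbors outside her clique. The proof of Lemma 2 therefore applies to any copy that has the prescribed signals, whatever the other copies do.

Under any true state, each copy independently receives the signals prescribed for a given $N$ with probability at least $\ell_{\min}^{n_0}$. With probability at least $1-2^ke^{-k}$, every $N\le2^{k-2}$ is thus realized in some copy. The period is then a multiple of $\operatorname{lcm}(1,\dots,2^{k-2})$. Since $\operatorname{lcm}(1,\dots,N)\ge2^N$ for $N\ge7$ [14], the period is at least $\exp(n^c)$ for some $c>0$ and all large $k$. $\square$

## Appendix C: Proof of Theorem 3.

For each type $\tau$, consider the map

$$p\longmapsto\Big(\sum_ap_a\log\ell_\tau(a\mid\theta)\Big)_{\theta\in\Theta}$$

from $\mathbb R^\Theta$ to $\mathbb R^\Theta$ modulo constants. Its kernel is spanned by a positive vector, so it is bijective on the vectors with sum zero. Any vector of log-likelihood ratios is therefore produced by some $y\in\mathbb R^{\mathcal T\times\Theta}$ whose entries sum to zero within each type. Adding large multiples of the kernel vectors of all types makes $y$ positive without changing these ratios. Hence all pairs of states are adjacent.

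If (3) holds, then for $w=(\tau,a,b)$ and $w'=(\tau',a',b')$,

$$\lambda_\tau J_{ww'}=\lambda_\tau\lambda_{\tau'}\big[K(a,a')-K(a,b')-K(b,a')+K(b,b')\big].$$

This is symmetric in $w$ and $w'$, which gives (R1) and (R2).

Conversely, assume reciprocity, and take $S$ and $\beta$ from Section A.2 with $k=1$. Write $\beta_{\tau ab}=\beta_{\tau ba}$ for the weight of the switch of type $\tau$ between $a$ and $b$. For distinct $a,b,c$ and $y\in V_1$, summing (6) around the triple gives

$$\beta_{\tau ab}(L_a-L_b)\cdot y+\beta_{\tau bc}(L_b-L_c)\cdot y+\beta_{\tau ca}(L_c-L_a)\cdot y=0.$$

Choose $y$ with $L_a\cdot y=L_c\cdot y\ne L_b\cdot y$. Then $\beta_{\tau ab}=\beta_{\tau bc}$. So all switches of type $\tau$ have a common weight $\lambda_\tau$; for $m=2$ this is automatic. The component $\mathcal W_1$ is nonempty, and switches with the same pair of states lie in the same component. Hence every $\lambda_\tau$ is positive.

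Put $K_\tau(\theta,a)=(L_\theta-L_1)\cdot(e_{\tau a}-e_{\tau1})$. Evaluating $S(e_{\tau\theta}-e_{\tau1},\,e_{\tau'a}-e_{\tau'1})$ in both orders gives

$$\lambda_\tau K_{\tau'}(\theta,a)=\lambda_{\tau'}K_\tau(a,\theta).$$

Taking $\tau'=\tau$ shows that $K_\tau$ is symmetric. It follows that $K=K_\tau/\lambda_\tau$ does not depend on $\tau$. Then (3) follows from the identity

$$\log\ell_\tau(a\mid\theta)=K_\tau(\theta,a)+\log\ell_\tau(1\mid\theta)+\log\frac{\ell_\tau(a\mid1)}{\ell_\tau(1\mid1)}.$$

For a single type, (3) makes $\pi(\theta)\ell(a\mid\theta)$ symmetric when $\pi\propto e^{\psi-\phi}$, so the chain is reversible. Conversely, if the chain is reversible with respect to $\pi$, take $K(\theta,a)=\log\big(\pi(\theta)\ell(a\mid\theta)\big)$. $\square$

## Appendix D: Proof of Theorem 4.

Let $Y=\theta+\sigma Z$, where $\theta$ is now any real number. For a nondegenerate interval $I\neq\mathbb R$, put $\varphi_I(\theta)=\log\mathbb P(Y\in I)$. This function is concave, because convolution preserves log-concavity [17]. It is also analytic, nonconstant and bounded above, so it is strictly concave. Differentiation gives

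$$\varphi_I'=\frac{\mu_I-\theta}{\sigma^2},\qquad\varphi_I''=\frac{v_I}{\sigma^4}-\frac1{\sigma^2},\qquad\varphi_I'''=\frac{s_I}{\sigma^6},\tag{11}$$

where $\mu_I$, $v_I$ and $s_I$ are the mean, variance and third central moment of $Y$ given $Y\in I$.

For positive $p$, the function $\theta\mapsto L_\theta\cdot p$ is strictly concave, so only consecutive states can be adjacent. All consecutive pairs are adjacent, because the adjacency graph is connected. Index the switch between $k$ and $k+1$ by $k$, and let $I_a$ be the interval that is rounded to $a$. By (2) and (11),

$$J_{kl}=\frac1{\sigma^2}\int_k^{k+1}\big(\mu_{I_{l+1}}-\mu_{I_l}\big)\,d\theta>0.$$

So (R1) holds. For $m\le3$ there are at most two switches, and (R2) is vacuous. For $m=4$, reflection gives $J_{kl}=J_{4-k,4-l}$. Hence $J_{12}J_{23}J_{31}=J_{32}J_{21}J_{13}$, which is the only condition in (R2).

For $m\ge5$ we show that this same identity fails. Let $\varphi=\varphi_{(-1/2,1/2)}$, which is even, and let $\chi=\varphi_{(1/2,3/2)}-\varphi_{(-\infty,3/2)}$. Define

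$$j_r=2\varphi(r)-\varphi(r-1)-\varphi(r+1)>0,\qquad\delta_k=\chi(k+1)-\chi(k).$$

The intervals $I_2,I_3,I_4$ have unit length, and $\log\ell(1\mid\theta)=\varphi(\theta-1)-\chi(\theta)$. Substitution in (2) gives

$$J_{12}=J_{23}=J_{32}=j_1,\quad J_{13}=j_2,\quad J_{21}=j_1+\delta_2,\quad J_{31}=j_2+\delta_3.$$

Therefore

$$J_{21}J_{32}J_{13}-J_{12}J_{23}J_{31}=j_1\,(j_2\delta_2-j_1\delta_3).\tag{12}$$

It suffices to prove that $j_2\ge j_1$ and $\delta_2>\delta_3>0$.

*The inequality $j_2\ge j_1$.* We show that $\varphi'''\le0$ on $[0,\infty)$. This is a one-site inequality of the kind studied in [4], and it has a short direct proof. Let $\theta\ge0$ and $I=(-\frac12,\frac12)$, so that $\mu_I\ge0$. Let $\rho$ be the conditional density of $Y-\mu_I$, and put $b=\frac12-\mu_I$.

On $(0,b)$, the ratio $\rho(x)/\rho(-x)$ has the form $e^{cx}$, so $\rho(x)-\rho(-x)$ has constant sign there. On $(b,\infty)$ this difference is nonpositive. Since $\int_0^\infty x(\rho(x)-\rho(-x))\,dx=0$, it must be nonnegative on $(0,b)$. Hence

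$$s_I=\int_0^\infty x(x^2-b^2)\big(\rho(x)-\rho(-x)\big)\,dx\le0.$$

By (11), $-\varphi''$ is nondecreasing on $[0,\infty)$. Since $j_r=-\int_{-1}^1(1-|u|)\varphi''(r+u)\,du$, we obtain $j_2\ge j_1$.

*The inequality $\delta_2>\delta_3>0$.* By (11), $\chi'>0$, because removing the left tail raises the conditional mean. Now let $I=(u,\frac32)$. Differentiating in the endpoint gives

$$\frac{\partial v_I}{\partial u}=\rho_I(u)\big[v_I-(\mu_I-u)^2\big],$$

where $\rho_I(u)$ is the conditional density of $Y$ at that endpoint. A nonnegative random variable with a log-concave density has an increasing failure rate, and its standard deviation is therefore at most its mean [1]. Applied to $Y-u$ given $Y\in I$, this shows that the derivative is nonpositive.

Thus $v_{(1/2,3/2)}\le v_{(-\infty,3/2)}$, and $\chi$ is concave by (11). It is analytic, nonconstant and bounded above by zero, so it is strictly concave. This gives $\delta_2>\delta_3>0$. The right side of (12) is therefore positive, and (R2) fails.

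Finally, the formulas $J_{12}=j_1$ and $J_{21}=j_1+\delta_2$ also hold for $m=4$. A reversible confusion matrix has symmetric $J$, so the four-point structure is not reversible. $\square$
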